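# The Maximal Coverage of Learning Algorithms, to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm with a fixed budget of examples succeeds on some target concepts and fails on others. The number on which it succeeds is its *coverage*. Almuallim and Dietterich bounded the largest possible coverage for Boolean concepts from above and below, leaving a gap exponential in the sample size $m$. This paper determines the logarithm of the maximal coverage to within $o(\sqrt m)$, for sampling with or without replacement and however slowly $m$ grows. The maximum is attained, to this precision, by an algorithm that decodes the sample to the nearest word of a random code and then memorizes the exceptions. The matching upper bound holds for all algorithms. Without replacement, it shows that the earlier upper bound is too large by a factor $e^{(\kappa+o(1))\sqrt m}$, with an explicit constant $\kappa>0$. With replacement, and $m$ proportional to the number of instances, the earlier bound is too large by an exponential factor.

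## 1 Introduction

Most results in learning theory start from a class of concepts and ask how many examples it requires. When examples are scarce and the class is unknown, the reverse question is natural: how many concepts can one algorithm learn from $m$ examples? This question was posed in [Dietterich 89] and developed in [Almuallim and Dietterich 92, 94].

Consider concepts on $n$ Boolean features under the uniform distribution, with accuracy parameter $\epsilon$ and confidence parameter $\delta$. Write
$$N=2^n,\qquad r=\lfloor\epsilon N\rfloor,\qquad V(k,j)=\sum_{i=0}^{j}\binom ki,\qquad B(k)=2^k\,V(N-k,r).$$
Theorem 1 of [Almuallim and Dietterich 94] says that coverage is at most $B(m)/(1-\delta)$ when $m\le(1-2\epsilon)N$. Their Theorem 5 says that the Multi-Balls algorithm has coverage at least $\lfloor\frac\delta2 2^{\rho m}\rfloor V(N,r)$, for a certain $\rho$ depending on $\epsilon$ and $m/N$.

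These bounds are far apart. For $\epsilon=0.05$ and $m\ll N$, the upper bound is about $2^{0.93m}V(N,r)$. The guarantee for Multi-Balls is about $2^{0.13m}V(N,r)$, and their Large-Ball algorithm reaches about $2^{0.21m}V(N,r)$. We know of no later improvement on either side. Three questions remain:

1. At what exponential rate does the maximal coverage grow with $m$?
2. Which algorithm achieves that rate?
3. Can the upper bound be met to within a modest factor, or is there a further obstacle to learning many concepts?

We answer all three. Let $s$ be the expected number of distinct instances in the sample, rounded down. Under the assumptions of Section 2, the maximal coverage $\mathrm{Cov}^*$ satisfies
$$\ln \mathrm{Cov}^*=\ln B(s)-\kappa\sqrt s+o(\sqrt s). \tag{1}$$
For sampling without replacement, $s=m$ and
$$\kappa=2\sqrt{\epsilon(1-D_0)}\;\ln\frac{1-D_0}{D_0}\;\Phi^{-1}\!\left(1-\frac\delta2\right),\qquad D_0=\lim\frac{\epsilon}{1-m/N}, \tag{2}$$
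where $\Phi$ is the standard normal distribution function. For sampling with replacement, $\kappa$ is given by a two-dimensional Gaussian formula. Section 3 proves the upper bound in (1), which is the harder half. Section 4 proves the lower bound, and Section 5 compares the result with the earlier ones.

Several ideas come from earlier work. Centering balls of concepts at codewords and memorizing the sample are both due to Almuallim and Dietterich, whose Two-Large-Balls algorithm combines them for two centers. We analyze many centers by the random-coding method of [Shannon 48]. Square-root corrections are familiar in channel coding [Strassen 62], [Polyanskiy et al. 10]. Those converse theorems do not directly apply here, since the concepts an algorithm learns need not be arranged around a code.

Our upper bound follows the information gained from successive examples, a viewpoint taken in [Haussler et al. 94]. It bounds the variance of a log-likelihood by a Poincaré inequality, as [Polyanskiy and Verdú 14] do for channel codes. It also uses the principle that a small drop in conditional entropy forces posterior probabilities to be stable, as in [Montanari 08] and [Raghavendra and Tan 12].

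## 2 Definitions and Notation

Let $U_n$ be the set of $N=2^n$ instances. A *concept* is a function $c:U_n\to\{0,1\}$, and $c_A$ is its restriction to $A\subseteq U_n$. The *distance* between two concepts is their Hamming distance.

A *sample* consists of $m$ uniformly drawn instances with their labels under $c$. The draws are made either with or without replacement, and every result covers both models unless one is specified. We write $S$ for the set of distinct instances drawn, and put $K=|S|$ and $s=\lfloor\mathbb EK\rfloor$. Given $K$, the set $S$ is uniform among the $K$-subsets of $U_n$.

A *learning algorithm* takes a sample and returns a concept $h$, possibly using random bits. It *learns* $c$ if, on a sample of $c$, its output is within distance $r$ of $c$ with probability at least $1-\delta$. Its *coverage* counts the concepts it learns, and $\mathrm{Cov}^*$ is the largest coverage of any algorithm.

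Entropy and relative entropy (written $\mathrm{KL}$) use natural logarithms. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. Define
$$D=\frac{r}{N-s},\qquad \lambda=\ln\frac{1-D}{D},\qquad R=\ln2-H(D).$$
Thus $D$ is the error rate that an algorithm can afford on the instances it has not seen. We often use the identity
$$H(D)=-\ln(1-D)+\lambda D. \tag{3}$$

**Standing assumptions.** In asymptotic statements, $0<\epsilon<\frac12$ and $0<\delta<1$ are fixed, $n\to\infty$, $m\to\infty$, and $m/N\to\theta\in[0,\infty)$. Then $s/N\to p$, where $p=\theta$ without replacement and $p=1-e^{-\theta}$ with replacement. Also $s=\Theta(m)$. We assume
$$p<1-2\epsilon .$$
The value $\theta=0$ is allowed. If $p>1-2\epsilon$, memorizing the sample and tossing fair coins elsewhere learns every concept for large $n$. So the only nontrivial value of $p$ left out is $1-2\epsilon$.

Let $D_0=\epsilon/(1-p)<\frac12$, $\lambda_0$ and $R_0$ be the limits of $D$, $\lambda$ and $R$. Define $\sigma>0$ and $\tau\ge0$ by
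$$\sigma^2=(1-p)D_0(1-D_0),\qquad 
\tau^2=\begin{cases}\dfrac{e^{-\theta}\bigl(1-(1+\theta)e^{-\theta}\bigr)}{1-e^{-\theta}}&\text{with replacement and }\theta>0,\\[2mm] 0&\text{otherwise.}\end{cases}$$

**Definition:** Let $Z_1,Z_2$ be independent standard normal variables, and let
$$X=\lambda_0\sigma Z_2-R_0\tau Z_1,\qquad Y=-\lambda_0\sigma Z_2-\lambda_0D_0\tau Z_1 .$$
Set
$$\kappa=\inf\{\,a+b\;:\;\Pr[X\le a,\ Y\le b]\ge1-\delta\,\}. \tag{4}$$
□

An admissible $a$ is at least the $(1-\delta)$-quantile of $X$, and likewise for $b$ and $Y$. Hence $\kappa$ is finite, and it is positive when $\delta<\frac12$. If $\tau=0$, the event in (4) is $-b\le X\le a$. The shortest interval of given normal measure is symmetric, so in that case $\kappa=2\lambda_0\sigma\Phi^{-1}(1-\delta/2)$, which is (2).

## 3 Upper Bound on Coverage

**Theorem 1** *Under the standing assumptions,*
$$\ln\mathrm{Cov}^*\le\ln B(s)-\kappa\sqrt s+o(\sqrt s).$$

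The idea is as follows. Draw the target uniformly from the concepts that an algorithm learns, and consider the information carried by the labels of the sample. This can hardly exceed one bit per label. When learning succeeds, it must also be large enough to confine the target to about one ball. If the coverage is close to $B(s)$, these two requirements leave only a narrow window.

We show that the information fluctuates too much to stay in that window. Each target has a fixed set of instances whose labels are surprising, and the information depends linearly on how many of them the sample happens to contain.

### 3.1 The Information in a Sample

Suppose that for some constant $\kappa'$ and infinitely many $n$, an algorithm learns a set $C$ of concepts with
$$\ln|C|\ge\ln B(s)-\kappa'\sqrt s. \tag{5}$$
It suffices to prove that $\kappa'\ge\kappa$. All limits in this section are taken along these $n$. We use Lemmas 5–9 of the appendix.

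Choose independently a uniform $c\in C$, a uniform ordering $\pi_1,\dots,\pi_N$ of $U_n$, and the number $K$. Put $A_k=\{\pi_1,\dots,\pi_k\}$ and $S=A_K$. With fresh randomness, generate the $m$ draws from their conditional law given $S$, label them by $c$, and run the algorithm to obtain $h$. Let $G$ be the event that $h$ is within distance $r$ of $c$. Then $\Pr[G\mid c]\ge1-\delta$ for every $c\in C$.

We write $Z=o_P(b_n)$ if $Z/b_n\to0$ in probability. We write $Z=o_G(b_n)$ if $\Pr[G\text{ and }|Z|>\zeta b_n]\to0$ for every $\zeta>0$. The bound on $\Pr[G\mid c]$ gives the following rule:
$$\text{if $Z$ is a function of $c$ alone and $Z=o_G(1)$, then $Z=o_P(1)$.} \tag{6}$$

For $A\subseteq U_n$ and $i\notin A$, define
$$C(A)=\{c'\in C:c'_A=c_A\},\qquad g(A)=\ln\frac{|C|}{|C(A)|},\qquad x(A,i)=\frac{|C(A\cup\{i\})|}{|C(A)|}.$$
Here $g(A)$ is the information in the labels on $A$. The number $x(A,i)$ is the posterior probability, given those labels, of the true label of $i$. Put
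$$x_k=x(A_{k-1},\pi_k),\qquad \xi_k=-\ln x_k=g(A_k)-g(A_{k-1}),\qquad \mu_k=\mathbb E\xi_k .$$
By Lemma 6, $\ln2\ge\mu_1\ge\mu_2\ge\cdots\ge\mu_N\ge0$. A label has two possible values, so $\Pr[\xi_k>z]\le2e^{-z}$. Therefore
$$\mathbb E\xi_k^2\le4,\qquad \mathbb E\xi_k^4\le48. \tag{7}$$

Call $(S,c_S,h)$ the *view*. Given the view, $c$ is uniform on $C(S)$, and $\pi_{K+1},\dots,\pi_N$ is an independent uniform ordering of $I=U_n\setminus S$. Let $C^+$ consist of the members of $C(S)$ within distance $r$ of $h$. This set is determined by the view, and the conditional probability of $G$ is $|C^+|/|C(S)|$. Call the view *regular* if

- (i) $|K-s|\le\sqrt s\ln s$,
- (ii) $g(S)\le K\ln2+\ln s$, and
- (iii) $|C^+|\ge|C(S)|/s$.

Condition (i) fails with probability $o(1)$ by Lemma 9. Condition (ii) fails with probability at most $1/s$, because $S$ has $2^K$ labelings and each one violating (ii) has probability below $2^{-K}/s$. The probability that $G$ occurs while (iii) fails is at most $1/s$. Hence
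$$\Pr[G\text{ occurs and the view is not regular}]\to0. \tag{8}$$
The members of $C^+$ agree on $S$, so $|C^+|\le V(N-K,r)$. Every regular view therefore satisfies
$$\ln|C|-\ln V(N-K,r)-\ln s\;\le\;g(S)\;\le\;K\ln2+\ln s. \tag{9}$$
This is the window mentioned above.

### 3.2 The Structure of a Large Learnable Set

We study samples slightly larger than the algorithm's. Let
$$\ell=\lceil s^{2/3}\rceil,\qquad t=s+\ell,\qquad v=\left\lfloor\left(1-\tfrac12(1-p)^2\right)N\right\rfloor .$$
For large $n$ we have $t+\ell\le v$ and $N-v=\Omega(N)$, and every regular view has $K<t$.

The first lemma says that when learning succeeds, the next labels behave like the predictions of $h$ corrupted by independent noise of rate $D$.

**Lemma 1** *We have*
$$g(A_t)-g(S)=(t-K)H(D)+o_G(\sqrt s), \tag{10}$$
*and, for every fixed Lipschitz function $\phi$ on $[0,1]$,*
$$\frac1\ell\sum_{k=t+1}^{t+\ell}\phi(x_k)=D\phi(D)+(1-D)\phi(1-D)+o_G(1). \tag{11}$$

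**Proof:** Fix a regular view, and let $\mathbb E^+$ denote expectation given this view and $G$. All estimates below are uniform over regular views. By (8) and Markov's inequality, it is enough to bound the errors in (10) and (11) in $\mathbb E^+$-mean.

Let $P$ and $P^+$ be the uniform distributions on $C(S)$ and $C^+$, regarded as distributions on $\{0,1\}^I$. Under $\mathbb E^+$, the vector $c_I$ has law $P^+$, and the ordering of $I$ is still uniform and independent of $c$. Let $Q$ be the product distribution obtained by flipping each bit of $h_I$ with probability $D$.

Let $d\le r$ be the number of points of $I$ at which $c$ and $h$ differ. Since $-\ln Q(c_I)=-(N-K)\ln(1-D)+\lambda d$, identity (3) and condition (i) give
$$\mathrm{KL}(P^+\|Q)+\lambda\,\mathbb E^+[r-d]=-\ln|C^+|+(N-s)H(D)+O(\sqrt s\ln s).$$
By regularity, (5) and Lemma 5,
$$\ln|C^+|\ge\ln|C|-K\ln2-2\ln s\ge(N-s)H(D)-O(\sqrt s\ln s+\ln N).$$
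Put $\omega=s^{-1/2}\ln s$. Since $s\le N$, we have $\sqrt s\ln s+\ln N=O(N\omega)$. Both $\mathrm{KL}(P^+\|Q)$ and $r-d$ are nonnegative, so each has mean $O(N\omega)$. Using (i) again,
$$\mathrm{KL}(P^+\|Q)=O(N\omega),\qquad \mathbb E^+\left|\frac d{N-K}-D\right|=O(\omega). \tag{12}$$

Consider a block $J=A_{j'}\setminus A_j$ with $K\le j<j'\le t+\ell$. It is a uniform subset of $I$, independent of $c$, of size at most $3\ell$. Let $d_J$ count the points of $J$ where $c$ and $h$ differ. Given $c$, this count is hypergeometric, with mean $|J|d/(N-K)$ and variance at most $|J|$. Thus
$$\mathbb E^+\bigl|d_J-D|J|\bigr|=O(\sqrt\ell+\ell\omega)=O(s^{1/3}). \tag{13}$$
Let a subscript $J$ on a distribution denote its marginal on $J$. Lemma 6 with (12), and the pointwise bound $P^+\le sP$, give respectively
$$\mathbb E^+\,\mathrm{KL}(P_J^+\|Q_J)=O(\ell\omega)=O(s^{1/6}\ln s),\qquad \mathrm{KL}(P_J^+\|P_J)\le\ln s. \tag{14}$$

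To prove (10), take $J=A_t\setminus S$. Then
$$g(A_t)-g(S)=-\ln P_J(c_J),\qquad -\ln Q_J(c_J)=|J|H(D)+\lambda(d_J-D|J|).$$
Two applications of Lemma 7, with (14), give
$$\mathbb E^+|\ln P_J(c_J)-\ln Q_J(c_J)|=O(s^{1/6}\ln s).$$
Together with (13), this bounds the mean error in (10) by $O(s^{1/3})$.

To prove (11), take $J=A_{t+\ell}\setminus S$. For $K<k\le t+\ell$, the number $x_k$ is the probability that $P$ assigns to the label $c(\pi_k)$ given the labels of $\pi_{K+1},\dots,\pi_{k-1}$. Let $x_k^+$ and $q_k$ be the corresponding probabilities under $P^+$ and $Q$. The chain rule for relative entropy and Pinsker's inequality give
$$\sum_k\mathbb E^+(x_k^+-q_k)^2\le\tfrac12\mathbb E^+\mathrm{KL}(P_J^+\|Q_J),\qquad 
\sum_k\mathbb E^+(x_k^+-x_k)^2\le\tfrac12\mathbb E^+\mathrm{KL}(P_J^+\|P_J).$$
By (14), $\sum_k\mathbb E^+(x_k-q_k)^2=o(\ell)$. We may therefore replace $x_k$ by $q_k$ in (11). Now $q_k=D$ if $c(\pi_k)\ne h(\pi_k)$, and $q_k=1-D$ otherwise. Applying (13) to the block $A_{t+\ell}\setminus A_t$ finishes the proof. □

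Lemma 1 says nothing about samples on which the algorithm fails, and these may have probability $\delta$. The next two lemmas remove this restriction for samples of size at least $t$.

**Lemma 2** *The difference $\mu_t-\mu_v$ tends to zero.*

**Proof:** Let $\Delta=(g(A_t)-g(A_s))/\ell$, the average of $\xi_{s+1},\dots,\xi_t$. Since $K$ is independent of $(c,\pi)$, Lemma 9 gives
$$\mathbb E|g(S)-g(A_s)|\le(\ln2)\,\mathbb E|K-s|=O(\sqrt s)=o(\ell).$$
So (10) implies $\Delta=H(D)+o_G(1)$.

By Lemma 8 and (7), $\mathbb E\,\mathrm{Var}(g(A_k)\mid c)\le8k$. Consequently,
$$\mathbb E\bigl(\Delta-\mathbb E[\Delta\mid c]\bigr)^2=O(s/\ell^2)\to0 .$$
Thus $\mathbb E[\Delta\mid c]=H(D)+o_G(1)$, and by (6) the error is $o_P(1)$. These variables have second moment at most 4, so they are uniformly integrable and $\mathbb E\Delta=H(D)+o(1)$. As $\mu_k$ is nonincreasing,
$$\mu_t\le\mathbb E\Delta=H(D)+o(1).$$

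For a lower bound on $\mu_v$, note that $\sum_k\mu_k=g(U_n)=\ln|C|$. By (5) and Lemma 5,
$$t\ln2+(N-t)H(D)-o(N)\;\le\;\ln|C|\;\le\;t\ln2+(v-t)\mu_t+(N-v)\mu_v .$$
Substituting the bound on $\mu_t$ and dividing by $N-v=\Omega(N)$ gives $\mu_v\ge H(D)-o(1)$. Since $\mu_v\le\mu_t$, the lemma follows. □

We can now identify the surprising instances of a target. What matters is that this set does not depend on the sample.

**Lemma 3** *There are sets $F_c\subseteq U_n$, one for each $c\in C$, such that $|F_c|/N=D+o_P(1)$ and*
$$\mathbb E\bigl(\xi_t+\ln(1-D)-\lambda\,\mathbf 1[\pi_t\in F_c]\bigr)^2\to0 .$$

**Proof:** For fixed $A\subseteq A'$ and $i\notin A'$, apply Pinsker's inequality to the conditional laws of $c(i)$ given $c_{A'}$ and given $c_A$. This yields
$$2\,\mathbb E\bigl(x(A,i)-x(A',i)\bigr)^2\le\mathbb E[-\ln x(A,i)]-\mathbb E[-\ln x(A',i)].$$
Now let $(A,A',i)$ be uniform among such triples with $|A|=t-1$ and $|A'|=k-1$, independently of $c$. By Lemma 2, uniformly for $t\le k\le v$,
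$$\mathbb E\bigl(x(A,i)-x(A',i)\bigr)^2\le\tfrac12(\mu_t-\mu_k)=o(1). \tag{15}$$

Choose $i$ uniformly, and then choose two independent uniform $(t-1)$-subsets $A,\tilde A$ of $U_n\setminus\{i\}$. Their union has size $(1-(1-p)^2)N+o_P(N)$, which is less than $v$ with probability $1-o(1)$. Given that size, each of the triples $(A,A\cup\tilde A,i)$ and $(\tilde A,A\cup\tilde A,i)$ is uniform, by symmetry. Applying (15) to both, and using $0\le x\le1$, we get
$$\mathbb E\bigl(x(A,i)-x(\tilde A,i)\bigr)^2\to0 .$$
Define $z_c(i)=\mathbb E[x(A,i)\mid c,i]$. The last expectation equals $2\,\mathbb E(x(A,i)-z_c(i))^2$. Combining this with (15) for the triple $(A_{t-1},A_{k-1},\pi_k)$ gives
$$\max_{t\le k\le v}\mathbb E\bigl(x_k-z_c(\pi_k)\bigr)^2\to0. \tag{16}$$

Next we find the distribution of the values of $z_c$. For a fixed Lipschitz function $\phi$,
$$\begin{aligned}
\frac1N\sum_{i\in U_n}\phi(z_c(i))&=\frac1\ell\sum_{k=t+1}^{t+\ell}\phi(z_c(\pi_k))+o_P(1)\\
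&=\frac1\ell\sum_{k=t+1}^{t+\ell}\phi(x_k)+o_P(1)\\
&=D\phi(D)+(1-D)\phi(1-D)+o_G(1).
\end{aligned}$$
The first step is Chebyshev's inequality for a uniform $\ell$-subset, given $c$. The second is (16), and the third is (11). The left side depends only on $c$, so by (6) the final error is $o_P(1)$.

Let $F_c=\{i:z_c(i)<\frac12\}$. Put $\bar z_c(i)=D$ for $i\in F_c$ and $\bar z_c(i)=1-D$ otherwise. The choice $\phi(z)=\min\{|z-D_0|,\,|z-(1-D_0)|\}$ gives
$$\frac1N\sum_i|z_c(i)-\bar z_c(i)|=o_P(1). \tag{17}$$
The choice $\phi(z)=z$ then gives
$$\frac{|F_c|}N D+\left(1-\frac{|F_c|}N\right)(1-D)=D^2+(1-D)^2+o_P(1).$$
Since $D_0<\frac12$, it follows that $|F_c|/N=D+o_P(1)$.

Finally, $\pi_t$ is uniform and independent of $c$, so (16) and (17) imply $x_t-\bar z_c(\pi_t)=o_P(1)$. The values of $\bar z_c$ are bounded away from zero. Hence $\xi_t+\ln\bar z_c(\pi_t)=o_P(1)$. By the fourth-moment bound in (7), this convergence also holds in mean square, which is the assertion. □

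### 3.3 Proof of Theorem 1

For each $c$, apply Lemma 8 to the function
$$f_c(A)=g(A)+|A|\ln(1-D)-\lambda|A\cap F_c| .$$
Its increment $f_c(A_t)-f_c(A_{t-1})$ is the quantity bounded in Lemma 3. Hence $\mathbb E\,\mathrm{Var}(f_c(A_t)\mid c)=o(s)$. Set
$$\alpha=\frac{K-s}{\sqrt s},\qquad \beta=\frac{|A_t\cap F_c|-t|F_c|/N}{\sqrt s}.$$
By Chebyshev's inequality, $g(A_t)-\lambda\beta\sqrt s$ equals a function of $c$ plus $o_P(\sqrt s)$. Together with (10), this shows that there are numbers $a_c$, depending only on $c$ and $n$, such that
$$g(S)=s\ln2+\bigl(H(D)\alpha+\lambda\beta-a_c\bigr)\sqrt s+o_G(\sqrt s). \tag{18}$$

On the other hand, (5), (9) and Lemma 5 show that every regular view satisfies
$$-\bigl(\kappa'+\alpha\ln(1-D)\bigr)\sqrt s-O(\ln^2s)\;\le\;g(S)-s\ln2\;\le\;\alpha\sqrt s\,\ln2+\ln s. \tag{19}$$
Put
$$X_n=\lambda\beta-R\alpha,\qquad Y_n=-\lambda\beta-\lambda D\alpha. \tag{20}$$
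Substitute (18) into (19), and use (3) and (8). We obtain a sequence $\zeta_n\to0$ such that
$$\Pr\bigl[G\text{ occurs, and }X_n>a_c+\zeta_n\text{ or }Y_n>\kappa'-a_c+\zeta_n\bigr]\to0 .$$

By Markov's inequality and Lemma 3, we can choose concepts $c_n\in C$ such that this probability, conditioned on $c=c_n$, tends to zero and $|F_{c_n}|/N\to D_0$. The algorithm learns $c_n$, so
$$\Pr\bigl[X_n\le a_{c_n}+\zeta_n,\ \ Y_n\le\kappa'-a_{c_n}+\zeta_n\ \big|\ c=c_n\bigr]\ge1-\delta-o(1). \tag{21}$$

Conditioning on $c$ does not change the law of $(K,\pi)$. By Lemma 9, the conditional law of $(X_n,Y_n)$ converges to that of $(X,Y)$. In particular these laws are tight, so (21) forces both $a_{c_n}$ and $\kappa'-a_{c_n}$ to be bounded below. Pass to a subsequence on which $a_{c_n}\to a$. The portmanteau theorem for closed sets gives
$$\Pr[X\le a,\ Y\le\kappa'-a]\ge1-\delta .$$
By (4), $\kappa\le a+(\kappa'-a)=\kappa'$. □

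## 4 The Multi-Large-Balls Learning Algorithm

Lemma 3 suggests what a good algorithm should do. A typical target should differ from some predictable center on about $DN$ instances. This exceeds the permitted distance $r$ by about $Ds$. But about $Ds$ of the differences appear in the sample, where they can be corrected by memorization. Figure 1 gives the resulting algorithm.

> **Algorithm Multi-Large-Balls** (*Sample*)
>
> 1. Let $S$ be the set of distinct instances in *Sample*.
> 2. Find the least $j$ that minimizes the number of instances in $S$ mislabeled by $h_j$.
> 3. Return the concept that follows *Sample* on $S$ and $h_j$ elsewhere.

Figure 1: The Multi-Large-Balls Algorithm. The centers $h_1,\dots,h_M$ are fixed in advance.

The algorithm can fail in two ways. If the sample contains too many of the differences, Step 2 may select the wrong center. If it contains too few, Step 3 leaves too many errors. These failures correspond to the variables $X$ and $Y$ in (4).

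The next lemma and theorem hold for all finite parameters with $0<D<\frac12$. Put
$$\Lambda=\ln\bigl(2(1-D)\bigr)=R+\lambda D,$$
so that $0<\Lambda<\ln2$.

**Lemma 4** *Let $0\le w\le N$ be an integer, let $T$ be real, and let $\eta>0$. For a fixed $w$-subset $F$ of $U_n$, let $W=|S\cap F|$. Suppose that*
$$\Pr[\,w-W\le r\ \text{ and }\ \Lambda K-\lambda W\ge T\,]\ge1-\delta+2\eta. \tag{22}$$
*Then there are $M=\lceil\eta e^T\rceil$ centers for which Multi-Large-Balls has coverage at least*
$$\frac{(1-\delta)\eta}2\,e^T\binom Nw .$$

**Proof:** The probability in (22) is the same for every $w$-set $F$. Choose the centers independently and uniformly. Let $c_{j,F}$ be $h_j$ with its values flipped on $F$. Let $q(j,F)$ be the probability, over samples of $c_{j,F}$, that the event in (22) occurs but Step 2 does not select $j$.

Fix $h_j$ and a set $S$ for which that event occurs. The center $h_j$ mislabels $W$ points of $S$. Any other given center mislabels at most $W$ points with probability $2^{-K}V(K,W)$. Since $D<\frac12$, the binomial theorem gives $V(K,W)D^W(1-D)^{K-W}\le1$. Therefore
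$$2^{-K}V(K,W)\le e^{-\Lambda K+\lambda W}\le e^{-T}.$$
It follows that the mean of $q(j,F)$ over the centers is at most $(M-1)e^{-T}\le\eta$.

Fix centers for which the average of $q(j,F)$ over all $M\binom Nw$ pairs is at most $\eta$. At least half of the pairs have $q(j,F)\le2\eta$; call these *good*. For a good pair, with probability at least $1-\delta$ the algorithm selects $j$ and errs on $w-W\le r$ instances. So it learns $c_{j,F}$.

Distinct pairs representing the same concept have distinct indices $j$, and the events of selecting these indices are disjoint. Hence a concept arises from at most $1/(1-\delta)$ good pairs, and the bound follows. □

**Theorem 2** *Let $u=1+\sqrt{(m/2)\ln(4/\delta)}$, and suppose that $u\le r$ and $D<\frac12$. Let $w=\lfloor(r-u)N/(N-s)\rfloor$. For suitable centers, Multi-Large-Balls has coverage at least*
$$\frac{\delta(1-\delta)}{16}\;e^{\,sR-(\lambda+\ln2)u}\binom Nw .$$

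**Proof:** Each of $K$ and $W$ deviates from its mean by more than $z$ in a given direction with probability at most $e^{-2z^2/m}$. With replacement, this is the bounded-differences inequality [McDiarmid 89], since changing one draw changes either count by at most 1. Without replacement, $K$ is constant, and the bound for the hypergeometric variable $W$ is in [Hoeffding 63].

We have $s\le\mathbb EK<s+1$ and $\mathbb EW=(w/N)\mathbb EK$. Taking $z=u-1$, we find that with probability at least $1-3\delta/4$,
$$K\ge s-u\qquad\text{and}\qquad|W-sw/N|\le u .$$
On this event, $w-W\le w(N-s)/N+u\le r$. Since $w/N\le D$, we also have
$$\Lambda K-\lambda W\ge\Lambda(s-u)-\lambda(sD+u)\ge sR-(\lambda+\ln2)u .$$
Apply Lemma 4 with $T$ equal to the last expression and $\eta=\delta/8$. □

Replacing the tail bounds by a normal approximation gives a lower bound that meets Theorem 1.

**Theorem 3** *Under the standing assumptions, for every $\kappa'>\kappa$ and all sufficiently large $n$, there are centers for which Multi-Large-Balls has coverage at least $B(s)\,e^{-\kappa'\sqrt s}$.*

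**Proof:** Take an admissible pair in (4) with sum less than $\kappa'$, and increase both entries slightly. This strictly increases the probability. Indeed, if $\tau>0$ then $(X,Y)$ has a positive density on the plane, and if $\tau=0$ we are enlarging an interval for a normal variable. We obtain $a$, $b$ and $\eta>0$ with
$$a+b<\kappa',\qquad \Pr[X<a,\ Y<b]>1-\delta+2\eta .$$
Set
$$y=\frac b{\lambda_0(1-p)},\qquad w=\lfloor DN-y\sqrt s\rfloor,\qquad T=sR-(a-\lambda_0py)\sqrt s .$$

Let $\alpha=(K-s)/\sqrt s$ and $\beta=(W-Kw/N)/\sqrt s$, and define $X_n,Y_n$ from them by (20). By Lemma 9, $(X_n,Y_n)$ converges in law to $(X,Y)$. Since $K/N\to p$ in probability,
$$W=sD+(D\alpha+\beta-py)\sqrt s+o_P(\sqrt s).$$
Using $DN=r+sD$ and $\Lambda=R+\lambda D$, we obtain
$$\frac{\lambda(w-W-r)}{\sqrt s}=Y_n-b+o_P(1),\qquad \frac{T-\Lambda K+\lambda W}{\sqrt s}=X_n-a+o_P(1).$$
The portmanteau theorem for open sets now shows that (22) holds for large $n$.

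By Lemmas 4 and 5, the logarithm of the coverage is at least
$$\begin{aligned}
T+\ln\binom Nw-O(1)&=sR+NH(D)-\tfrac12\ln N-\bigl(a+\lambda_0(1-p)y\bigr)\sqrt s+o(\sqrt s)\\
&=\ln B(s)-(a+b)\sqrt s+o(\sqrt s).
\end{aligned}$$
Since $a+b<\kappa'$, the theorem follows. □

## 5 Comparison with Earlier Bounds

### 5.1 The Maximal Coverage

**Corollary 1** *Under the standing assumptions, Equation (1) holds. If in addition $m=o(N^{2/3})$, then in both sampling models*
$$\ln\frac{\mathrm{Cov}^*}{V(N,r)}=m\ln\bigl(2(1-\epsilon)\bigr)-2\sqrt{m\,\epsilon(1-\epsilon)}\;\ln\frac{1-\epsilon}\epsilon\;\Phi^{-1}\!\left(1-\frac\delta2\right)+o(\sqrt m).$$

**Proof:** Theorems 1 and 3 give (1). If $m=o(N^{2/3})$, then $p=\tau=0$, $D_0=\epsilon$, and $m-s=O(1+m^2/N)=o(\sqrt m)$. Expanding the function $\psi$ from the proof of Lemma 5 about $N$ gives
$$\ln B(s)-\ln V(N,r)=s\ln\bigl(2(1-\epsilon)\bigr)+O(1+s^2/N).$$
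Substituting this and the value of $\kappa$ into (1) proves the formula. □

Table 1 illustrates the finite bound of Theorem 2 on the example used in [Almuallim and Dietterich 94]: $n=20$, $m=100{,}000$ and $\epsilon=\delta=0.05$, with replacement.

Table 1: Approximate Values of $\log_2(\text{coverage}/V(N,r))$, to the Nearest Thousand.

| Algorithm or bound | Value |
|---|---:|
| Multi-Balls (their Theorem 5) | 11,000 |
| Large-Ball (their Theorem 6) | 21,000 |
| Multi-Large-Balls (Theorem 2 above) | 83,000 |
| Upper bound $B(m)/(1-\delta)$ (their Theorem 1) | 92,000 |

### 5.2 Discussion

The results have three consequences.

1. When $m=o(N)$, each example contributes $\ln(2(1-\epsilon))$ to the logarithm of the maximal coverage, to first order. This is the sum of $\ln2-H(\epsilon)$, gained by having many centers, and $\epsilon\ln\frac{1-\epsilon}\epsilon$, gained by enlarging each ball. The two gains can be had in full from the same examples.

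2. The earlier upper bound cannot be attained, even within a factor polynomial in $m$. Without replacement it has the correct leading term, but it exceeds the maximum by $e^{(\kappa+o(1))\sqrt m}$. With replacement and $0<\theta\le1-2\epsilon$, the excess is $e^{\Theta(m)}$. To see this, note that $p<\theta$ and
$$\lim\frac1N\ln B(\lfloor xN\rfloor)=x\ln2+(1-x)H\!\left(\frac\epsilon{1-x}\right),$$
which is strictly increasing on $[0,1-2\epsilon]$.

3. The confidence parameter has a large effect. Almuallim and Dietterich observed, from the case $\delta=0$, that their bound should be loose for very small $\delta$. Equation (2) shows that even moving between two fixed values of $\delta$ changes the maximal coverage by a factor $e^{\Theta(\sqrt m)}$.

## 6 Conclusion and Future Extensions

We have determined the first- and second-order terms in the logarithm of the maximal coverage. A deterministic algorithm that is consistent with its sample attains both terms, and no algorithm, randomized or not, improves on them.

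Our upper bound is asymptotic, and we have not determined the order of its $o(\sqrt s)$ term. We have also not treated the boundary $p=1-2\epsilon$, or second-order behavior when $\epsilon$ or $\delta$ tends to zero. The algorithm uses exponentially many random centers, and it would be interesting to attain the same $\kappa$ with efficient decoding.

Finally, Almuallim and Dietterich argued that high coverage does not by itself make an inductive bias useful. The optimality of random centers supports their view. Their problem of maximizing coverage within a prescribed bias is not addressed here.

## Appendix

The following facts are standard. As in Section 3, $A_k$ denotes the first $k$ elements of a uniform ordering $\pi$ of $U_n$, independent of $K$. Lemmas 5 and 9 use the standing assumptions.

**Lemma 5** *Uniformly for integers $k$ with $|k-s|\le\sqrt s\ln s$,*
$$\ln V(N-k,r)=(N-s)H(D)-\tfrac12\ln N+(k-s)\ln(1-D)+O(\ln^2s).$$
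*For integers $w=DN+O(\sqrt s)$,*
$$\ln\binom Nw=NH(D)-\tfrac12\ln N+\lambda(w-DN)+O(1).$$

**Proof:** When $j/x$ is bounded away from 0 and 1, Stirling's formula gives
$$\ln\binom xj=xH(j/x)-\tfrac12\ln x+O(1).$$
If also $j/x$ is at most a constant below $\frac12$, comparison with a geometric series gives $V(x,j)=\Theta\bigl(\binom xj\bigr)$.

The function $\psi(x)=xH(r/x)$ has $\psi'(x)=-\ln(1-r/x)$ and $\psi''(x)=O(1/N)$ in the relevant range. Expanding it about $N-s$ proves the first formula. Expanding $H$ about $D$, where $H'(D)=\lambda$, proves the second. □

**Lemma 6** [Han 78] *Let $P$ be a distribution on $\{0,1\}^I$, and let $e_k$ be the average entropy of its marginals on $k$-subsets of $I$. Then $e_k-e_{k-1}$ is nonincreasing in $k$. If $Q$ is a product distribution of full support and $J$ is a uniform $k$-subset of $I$, then*
$$\mathbb E\,\mathrm{KL}(P_J\|Q_J)\le\frac k{|I|}\,\mathrm{KL}(P\|Q).$$

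**Proof:** The difference $e_k-e_{k-1}$ is the average entropy of one coordinate given $k-1$ others. Conditioning on one more coordinate cannot increase it. As $e_0=0$, it follows that $e_k\ge(k/|I|)\,e_{|I|}$.

Relative entropy is cross-entropy minus entropy. Cross-entropy against a product distribution is a sum over coordinates, so its mean on $J$ is exactly $k/|I|$ times its value on $I$. □

**Lemma 7** *For distributions $P,Q$ on a finite set,*
$$\mathbb E_P|\ln(P/Q)|\le\mathrm{KL}(P\|Q)+2 .$$
*On a two-point set, $2(P(z)-Q(z))^2\le\mathrm{KL}(P\|Q)$ for either point $z$.*

**Proof:** The negative part of $\ln(P/Q)$ is at most $Q/P$, whose mean under $P$ is at most 1. This proves the first statement. The second is Pinsker's inequality. □

**Lemma 8** *For every real function $f$ on subsets of $U_n$ and every $1\le k<N$,*
$$\mathrm{Var}\,f(A_k)\le2k\;\mathbb E\bigl(f(A_k)-f(A_{k-1})\bigr)^2 .$$

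**Proof:** Consider the walk on $k$-subsets that exchanges a uniform member with a uniform nonmember. Its spectral gap is $N/(k(N-k))\ge1/k$ [Diaconis and Shahshahani 87]. The sets $A_k$ and $A'=A_{k-1}\cup\{\pi_{k+1}\}$ form one step of the stationary walk. Hence
$$\mathrm{Var}\,f(A_k)\le\frac k2\,\mathbb E\bigl(f(A_k)-f(A')\bigr)^2 .$$
The differences $f(A_k)-f(A_{k-1})$ and $f(A')-f(A_{k-1})$ have the same law. Now apply $(a-b)^2\le2a^2+2b^2$. □

**Lemma 9** *We have $\mathbb E|K-s|=O(\sqrt s)$. Let $F\subseteq U_n$ be nonrandom sets with $|F|/N\to D_0$. Let $j$ be either $K$ or a nonrandom integer with $j/s\to1$. Then*
$$\left(\frac{K-s}{\sqrt s},\ \frac{|A_j\cap F|-j|F|/N}{\sqrt s}\right)$$
*converges in law to $(\tau Z_1,\sigma Z_2)$.*

**Proof:** Without replacement, $K=s$. With replacement, resampling one draw changes $K$ by at most 1, and does so with probability at most $2m/N$. The Efron–Stein inequality gives $\mathrm{Var}\,K\le m^2/N$. This proves the first statement. It also shows that the first coordinate tends to zero in probability when $\theta=0$.

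For $\theta>0$, the number $N-K$ of instances not drawn is asymptotically normal, with variance asymptotic to $Ne^{-\theta}(1-(1+\theta)e^{-\theta})\sim\tau^2s$ [Weiss 58]. So in all cases the first coordinate converges in law to $\tau Z_1$.

A standardized hypergeometric variable is asymptotically normal whenever its variance tends to infinity [Hájek 60]. For any nonrandom $j\sim s$, the variable $|A_j\cap F|$ is hypergeometric with mean $j|F|/N$ and variance $(\sigma^2+o(1))s$. The second coordinate therefore converges in law to $\sigma Z_2$.

This holds along every such sequence $j$, so the convergence is uniform over $|j-s|\le s^{2/3}$. That range contains $K$ with probability $1-o(1)$. Since $\pi$ is independent of $K$, conditioning on $K$ gives the joint limit for both choices of $j$. □
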